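\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{\gamma_{\mathrm{R}}}
\newcommand{\Hent}[1]{\mathbf{H}(#1)}
\newcommand{\condH}[2]{\mathbf{H}(#1\mid #2)}
\newcommand{\condI}[3]{\mathbf{I}(#1;#2\mid #3)}

\begin{document}

\title{Bandwidth Cost of Convertible Codes with Optimal Repair}
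\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An erasure-coded storage system moves data when it repairs a node and when it converts to a code with new parameters. We ask whether requiring optimal repair makes conversion more expensive.

We first consider linear optimal-distance locally repairable codes (LRCs) and linear conversions that keep the local groups and replace the global parities. These include stable global merges and splits. Here the answer is no, for all parameters. At the price of a larger sub-packetization, any such convertible code can be transformed so that, before and after conversion, every local group is a minimum storage regenerating (MSR) code and every global parity is repaired with the least possible load per helper. The normalized conversion bandwidth does not increase. When the numbers of global parities are at most the locality, the resulting merges and splits meet the known lower bounds, which also hold for nonlinear codes. The underlying transformation applies to any parity layout and any sequence of linear conversions, provided that the nodes fall into sufficiently large classes of interchangeable nodes. We also obtain bandwidth-optimal splits of MSR codes into MSR codes for all parameters outside one range.

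We then show that the answer can be yes. For a family of merges of MDS codewords into an LRC whose local groups subdivide those codewords, we determine the optimal conversion bandwidth and prove, without assuming linearity, that MSR initial codes need strictly more. This can happen when the classes are just one node smaller than the transformation requires.
\end{abstract}

\section{Introduction}

A distributed storage system that uses an erasure code must regularly rebuild failed nodes. Two families of codes reduce the resulting traffic. \emph{Minimum storage regenerating} (MSR) codes~\cite{dimakis} are $(n,k)$ maximum distance separable (MDS) codes in which a node is rebuilt from a $1/(n-k)$ fraction of every other node. \emph{Locally repairable codes} (LRCs)~\cite{gopalan} spend extra storage so that most repairs contact few nodes. In a $(k,g,r,\ell)$-LRC, the $k$ information nodes form groups of size $r$, each group has $\ell$ local parities, and $g$ global parities protect the whole codeword.

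A second source of traffic is \emph{code conversion}~\cite{mr-convertible}, which changes the parameters of stored data, for example in response to changing disk failure rates~\cite{heart}. Its minimum bandwidth is now known in several regimes. For MDS codes, these are merges~\cite{mr-merge} and splits~\cite{mr-split,singhvi,wanghu}, in the latter case partly under a linearity assumption. For LRCs, Chopra, Singhvi and Rashmi~\cite{chopra} proved that the global merges of Maturana and Rashmi~\cite{mr-lrcc} are optimal when $g^F\le r$. Shi and Fang~\cite{shifang} settled global splits with $g^I,g^F\le r$. Here and below, the superscripts $I$ and $F$ refer to the initial and final codes.

These results place no requirement on repair bandwidth. A system, however, uses the same code for both tasks, and each optimum imposes its own algebraic structure on that code. It is not clear that the two structures can coexist. Yang, Cai, Lei and Tang~\cite{yang} showed that they can when MSR codes are merged into an MSR code. Chopra, Singhvi and Rashmi~\cite{chopra} list the extension of their information-theoretic approach to regenerating codes among their open problems.

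In this work, we give a general condition under which optimal repair costs no conversion bandwidth, and we show that the condition cannot in general be weakened.

\begin{enumerate}[(i)]
\item \emph{A general transformation} (Theorem~\ref{thm:general}). Take any linear convertible code, and group its nodes into classes of nodes with interchangeable roles. An MDS codeword with $m$ parities, whether initial or final, can be given optimal repair from every helper set if each of its classes has at least $m$ nodes. The normalized conversion bandwidth is unchanged.

\item \emph{LRCs} (Theorem~\ref{thm:lrc}). For linear conversions between optimal-distance LRCs that keep the local groups and replace the global parities, no condition on the parameters is needed. In both codes, every local group becomes an MSR code, and every global parity is repaired from a $1/(g+\ell)$ fraction of each other node. In a $(48,3,12,1)$-LRC, for example, a global parity is rebuilt by reading $13.5$ nodes' worth of data instead of all $48$ information nodes, and this is optimal.

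\item \emph{Splitting MSR codes} (Theorem~\ref{thm:split}). Let $m^I$ and $m^F$ be the numbers of parities. Outside the range $m^F<k^F<m^I<k^I$, the optimal split bandwidth of systematic MDS codes is attained with MSR initial and final codes.

\item \emph{A separation} (Theorem~\ref{thm:separation}). Let $1\le\ell<r$ and $r-\ell\le g\le r$. Suppose that MDS codewords with $3r$ information nodes and $r+\ell$ parities are merged into an optimal-distance LRC, each codeword becoming three local groups. We find the optimal bandwidth and prove that every MSR initial code, linear or not, needs more. For $\ell=1$, the condition in (i) fails by a single node.
\end{enumerate}

To our knowledge, (iv) is the first proof that optimal repair and optimal conversion can be incompatible.

The positive results rest on one observation. Write the contents of a class of nodes as the rows of a matrix. After symmetrization, the conversion download multiplies this matrix on the right. Optimal repair can be produced by multiplying it on the left, and the two operations commute.

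The results have three limitations. The transformation is existential and greatly increases the sub-packetization. The gap that we prove in (iv) is small. We do not settle the range excluded in (iii).

\textbf{Outline of the paper:}
Section~\ref{sec:background} fixes the model and discusses related work. Section~\ref{sec:inequalities} proves the inequalities for repair that we need. Section~\ref{sec:free} presents the transformation and applies it to LRCs and to MSR codes. Section~\ref{sec:separation} proves the separation, and Section~\ref{sec:conclusion} concludes.

\section{Background and Notation}\label{sec:background}

We write $[a]=\{1,\dots,a\}$. Each node $v$ stores a row vector $Y_v\in\F_q^\alpha$, where $\alpha$ is the \emph{sub-packetization}. For a set $\cA$ of nodes, $Y_\cA$ is the matrix with rows $Y_v$, $v\in\cA$. Codes are systematic, and are not assumed to be linear unless we say so. Messages are uniform, and entropies are taken to base $q$.

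A linear code over $\F_{q^e}$ is also a linear code over $\F_q$ with $e$ times the sub-packetization. We therefore pass to extension fields freely. In particular, given finitely many nonzero polynomials, we may choose a point at which none of them vanishes. We call such a choice \emph{generic}.

\subsection{Locally Repairable Codes}

\begin{definition}[$(k,g,r,\ell)$-LRC~\cite{mr-lrcc,chopra}]
Let $r\mid k$, $\mu=k/r$, $\ell\ge1$ and $n=k+\mu\ell+g$. A codeword of a \emph{$(k,g,r,\ell)$-LRC} consists of $\mu$ disjoint \emph{local groups} and $g$ \emph{global parity nodes}. A local group is a codeword of an $(r+\ell,r)$ MDS code on $r$ of the $k$ information nodes. A global parity node may depend on all information nodes. The LRC is \emph{optimal-distance} if it corrects every set of $g+\ell$ erasures.
\end{definition}

\subsection{Optimal Repair}

An $(n,k)$ MDS code is an \emph{MSR code} if every node can be recovered when each other node sends $\alpha/(n-k)$ symbols, computed in any way from its content. Our separation uses only this property. Our constructions have a stronger one, in which the helpers compute nothing and may be chosen freely.

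\begin{definition}[Repair-Optimal Codes]\label{def:repair}
A node is \emph{$s$-repairable from} a set $\cH$ of other nodes if it can be recovered from $\alpha/s$ stored symbols of each node in $\cH$.

An $(n,k)$ MDS code is \emph{repair-optimal} if, for all $k\le d\le n-1$, every node is $(d-k+1)$-repairable from every set of $d$ other nodes.

An optimal-distance $(k,g,r,\ell)$-LRC is \emph{repair-optimal} if
\begin{enumerate}[(i)]
\item every local group is a repair-optimal MDS code, and
\item every global parity node, and every node if $g\le r$, is $(g+\ell)$-repairable from the other $n-1$ nodes.
\end{enumerate}
\end{definition}

Proposition~\ref{prop:lrc-repair} states the sense in which these amounts are optimal for LRCs. Linear repair-optimal MDS codes exist for all $n>k$, by the optimal-access construction of Ye and Barg~\cite{yebarg}.

\subsection{Convertible Codes}

A \emph{convertible code}~\cite{mr-convertible} encodes one set of information nodes in two ways, into \emph{initial} codewords and into \emph{final} codewords. A node is \emph{unchanged} if it belongs to both encodings, \emph{retired} if it belongs only to the first, and \emph{new} if it belongs only to the second. A coordinator downloads a function of the content of each initial node and computes the new nodes.

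The \emph{read bandwidth cost} $\bw$ is the number of symbols downloaded, and $\bw/\alpha$ is the \emph{normalized cost}. The normalized write cost is the number of new nodes, which our transformations do not alter. A convertible code is \emph{linear} if its encodings and downloads are linear. It is a \emph{merge} if $k^F=\lambda k^I$ and a \emph{split} if $k^I=\lambda k^F$, where $\lambda\ge2$.

\begin{definition}[Global LRCC]
A \emph{global locally repairable convertible code} (global LRCC) converts optimal-distance $(k^I,g^I,r,\ell)$-LRCs into optimal-distance $(k^F,g^F,r,\ell)$-LRCs. All local groups are unchanged, all initial global parities are retired, and all final global parities are new.
\end{definition}

The stable conversions in the global merge regime~\cite{chopra} and the global split regime~\cite{shifang} have this form.

\begin{remark}[Stacking]\label{rem:stack}
To \emph{stack} codes on the same nodes is to run them on independent data and concatenate the contents of each node. Any distance, locality, repair property or normalized cost shared by these codes also holds for the stack.

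We allow different codewords to use different codes with the same parameters. For merges and splits, this is equivalent to the usual requirement of one initial code and one final code. Indeed, stack the $\lambda$ cyclic shifts of the roles of the $\lambda$ shorter codewords, and let each of their nodes list its pieces in the order of the roles. All $\lambda$ codewords then use the same code.
\end{remark}

\subsection{Related Work}

The closest work is~\cite{yang}, which constructs bandwidth-optimal merges of MSR codes into MSR codes by arranging the coefficients of Hadamard-type codes in advance. It is confined to the merge regime of MDS codes. Our transformation starts from an arbitrary linear convertible code. Lower bounds for converting given linear codes, in terms of ranks and generalized Hamming weights, appear in~\cite{universal}.

We borrow the repair mechanism of Ye and Barg~\cite{yebarg}, which has roots in~\cite{hadamard}. Layers are indexed by one digit per node, and the helpers sum over the digit of the failed node. Li, Tang and Tian~\cite{ltt} gave a different generic transformation that adds optimal repair to a single MDS code. What is new here is a way of doing so that preserves conversions.

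LRCs with MSR local groups were introduced in~\cite{kamath,rawat}, and local and global regeneration for partial MDS codes is studied in~\cite{holzbaur}. To repair global parities, we add up the local parity checks of all groups. This reverses the parity splitting of pyramid codes~\cite{pyramid}, and the same idea is used for repair in~\cite{duality}. These works do not consider conversion.

Our lower bound follows the entropy approach of~\cite{singhvi,chopra}. It adds a dependence among repair messages, of the kind used in~\cite{shah} to prove bounds for exact repair.

\section{Information-Theoretic Inequalities for Repair}\label{sec:inequalities}

We begin with two standard facts about MDS codes. The first is the cut-set bound of~\cite{dimakis}. The second describes the case of equality and is used in Section~\ref{sec:separation}.

\begin{lemma}\label{lem:repair}
Let $v$ be a node of an $(n,k)$ MDS code with $m=n-k\ge1$. Suppose that $Y_v$ is determined by messages $M_w$, $w\ne v$, where $M_w$ is a possibly constant function of $Y_w$.
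\begin{enumerate}[(i)]
\item For every set $\cE$ of $m$ nodes other than $v$, we have $\sum_{w\in\cE}\Hent{M_w}\ge\alpha$.
\item If $\Hent{M_w}\le\alpha/m$ for all $w$, then $Y_v$ and any $k-1$ of the messages determine all the messages.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Any $k$ nodes of an MDS code are independent and uniform. Let $\cA$ be the set of $k-1$ nodes outside $\cE\cup\{v\}$. Then
\[
\alpha=\condH{Y_v}{Y_\cA}\le\sum_{w\in\cE}\Hent{M_w},
\]
which proves (i). Under the hypothesis of (ii), it follows that every message has entropy exactly $\alpha/m$. Let $M$ be the collection of all messages. Since $M$ determines $Y_v$,
\[
\condH{M}{Y_v}=\Hent{M}-\alpha\le\frac{(n-1)\alpha}{m}-\alpha=\frac{(k-1)\alpha}{m}.
\]
Any $k-1$ messages and $Y_v$ are mutually independent. Hence those messages alone have conditional entropy $(k-1)\alpha/m$ given $Y_v$, and the other messages add nothing.
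\end{IEEEproof}

Next, we apply the cut-set bound to LRCs.

\begin{proposition}\label{prop:lrc-repair}
Consider any repair of a node $v$ in an optimal-distance $(k,g,r,\ell)$-LRC.
\begin{enumerate}[(i)]
\item If the helpers are $d\ge r$ nodes of the local group of $v$, they send at least $d\alpha/(d-r+1)$ symbols in total.
\item Some helper sends at least $\alpha/(g+\ell)$ symbols.
\item If $v$ is a global parity and $g\le r$, the helpers send at least $(n-1)\alpha/(g+\ell)$ symbols in total.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For (i), apply Lemma~\ref{lem:repair}(i) to the local group. Let $\cE$ consist of its $r+\ell-1-d$ silent nodes and any $d-r+1$ helpers, and average over the choice of these helpers.

Now choose a local group, containing $v$ if $v$ is not a global parity, and fix the data of all other groups. The chosen group and the global parities form an $(r+\ell+g,r)$ MDS code, as observed in~\cite{chopra}. By Lemma~\ref{lem:repair}(i), any $g+\ell$ of these nodes other than $v$ send at least $\alpha$ symbols together. This proves (ii).

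In (iii), the last statement holds for every group, and every group has at least $g+\ell$ nodes. By averaging, each group sends at least $(r+\ell)\alpha/(g+\ell)$ symbols. The first group together with the other $g-1$ global parities sends at least $(r+\ell+g-1)\alpha/(g+\ell)$ symbols. Adding this to the bounds for the remaining $\mu-1$ groups proves (iii).
\end{IEEEproof}

Thus every repair in Definition~\ref{def:repair} meets a bound of Proposition~\ref{prop:lrc-repair} with equality.

\section{Optimal Repair at No Additional Conversion Bandwidth}\label{sec:free}

\subsection{A General Transformation}

The transformation does not depend on the conversion regime, so we state it in a setting that covers all regimes.

\begin{definition}[Specification]\label{def:spec}
A \emph{specification} consists of
\begin{itemize}
\item a finite set $\cV$ of nodes and a subset $\cK$ of information nodes,
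\item a \emph{support} $\cS_v\subseteq\cK$ for each parity node $v\in\cV\setminus\cK$,
\item a family $\mathfrak R$ of subsets of $\cV$, and
\item a finite list of \emph{conversions}, each a pair $(\cA,\cB)$ of subsets of $\cV$.
\end{itemize}
A linear code \emph{meets} the specification if the following hold.
\begin{enumerate}[(i)]
\item The information nodes hold arbitrary data, and each parity node $v$ is a linear function of $Y_{\cS_v}$.
\item For every $\cR\in\mathfrak R$, the contents $Y_\cR$ determine $Y_\cK$.
\item Every conversion $(\cA,\cB)$ comes with matrices $D_v$, $v\in\cA$, such that the downloads $Y_vD_v$ determine $Y_\cB$. Its read cost is the total number of columns of these matrices.
\end{enumerate}
A partition of $\cV$ into \emph{classes} is \emph{admissible} if
\begin{itemize}
\item $\cK$, every support, and every set $\cA$ or $\cB$ is a union of classes,
\item parity nodes in the same class have the same support, and
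\item $\mathfrak R$ is invariant under all permutations of $\cV$ that preserve each class.
\end{itemize}
\end{definition}

The set $\cV$ contains every node that exists at any time. To require that a codeword be MDS, we put into $\mathfrak R$ every set consisting of $k$ of its nodes and all information nodes outside it. Locality and optimal distance are expressed in the same way. The resulting family $\mathfrak R$ is invariant whenever every codeword and every local group is a union of classes.

Fix a specification and an admissible partition. We first make the downloads uniform on each class.

\begin{lemma}\label{lem:uniform}
If a linear code meets the specification, then so does a linear code with the same normalized costs in which, for each conversion, all nodes of a class $\cJ$ use the same download matrix $D_\cJ$.
\end{lemma}

\begin{IEEEproof}
Order each class cyclically, and let $L$ be a common multiple of the class sizes. For $i\in[L]$, take a copy of the code in which each node plays the role of the node $i$ steps after it in its class. By admissibility, each copy meets the specification with the same total costs. Stack the $L$ copies.

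Every node of $\cJ$ plays every role in $\cJ$ exactly $L/|\cJ|$ times. Let each node list its $L$ pieces in the order of the roles. For each conversion, the nodes of $\cJ$ then have the same block-diagonal download matrix.
\end{IEEEproof}

Let $\cC$ be the space of all matrices $Y_\cV$ of the code given by Lemma~\ref{lem:uniform}. Let $G$ be a $\cV\times\cV$ matrix that is block diagonal, with one block $G_\cJ$ for each class. Define
\[
\cC_G=\{Y: GY\in\cC\}.
\]
The next lemma shows that this mixing of the nodes within each class preserves the conversions.

\begin{lemma}\label{lem:mix}
There is a nonzero polynomial $\Phi$ in the entries of the blocks $G_\cJ$ such that, whenever $\Phi(G)\ne0$, the code $\cC_G$ meets the specification with the same download matrices $D_\cJ$.
\end{lemma}

\begin{IEEEproof}
Suppose that $G$ is invertible. Condition (i) of Definition~\ref{def:spec} holds because $\cK$ and all supports are unions of classes, and parity nodes in one class share their support.

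For condition (iii), the coordinator receives $Y_\cJ D_\cJ$ from each class $\cJ\subseteq\cA$ and computes
\begin{equation}\label{eq:commute}
G_\cJ(Y_\cJ D_\cJ)=(G_\cJ Y_\cJ)D_\cJ .
\end{equation}
These are the downloads of the word $GY\in\cC$. They determine $G_\cJ Y_\cJ$, and hence $Y_\cJ$, for every class $\cJ\subseteq\cB$.

Condition (ii) says that, for each $\cR\in\mathfrak R$, no nonzero $Y$ with $Y_\cR=0$ satisfies $GY\in\cC$. In terms of parity checks for $\cC$, this says that a certain matrix, whose entries are linear in $G$, has full column rank. It has full column rank at $G=I$, so one of its maximal minors is a nonzero polynomial. Let $\Phi$ be the product of $\det G$ and one such minor for each $\cR$.
\end{IEEEproof}

We now stack many of the codes $\cC_G$, letting the column of $G$ that belongs to each node vary independently of the other columns.

\begin{theorem}\label{thm:general}
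Suppose that a linear code meets a specification, and fix an admissible partition. Then there is a linear code that meets the specification, has the same normalized cost for every conversion, and has the following property. If $\cR\in\mathfrak R$ and $\cE$ is a subset of one class that is disjoint from $\cR$, then every $v\in\cE$ is $|\cE|$-repairable from $\cR\cup(\cE\setminus\{v\})$.
\end{theorem}

\begin{IEEEproof}
\emph{Layers.} Let $N=|\cV|$ and $\Omega=\Z_1\times\Z_2\times\dots\times\Z_N$. For every class $\cJ$, choose a \emph{pool} of column vectors $\theta_{v,\omega}$ of length $|\cJ|$, indexed by $(v,\omega)\in\cJ\times\Omega$. A \emph{selection} is a matrix $G$ in which the columns of each block $G_\cJ$ are members of the pool of $\cJ$ with distinct indices.

If the entries of the pools are independent variables, then every selection turns $\Phi$ into a nonzero polynomial, because it merely renames the variables. We can therefore choose the pools so that $\Phi(G)\ne0$ for every selection $G$.

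For $z\in\Omega^\cV$, let $G^z$ be the selection whose column $v$ is $\theta_{v,z_v}$. Stack the codes $\cC_{G^z}$ over all $z$, and write $Y^z$ for the word in \emph{layer} $z$. By Lemma~\ref{lem:mix}, the stack meets the specification with the same normalized costs.

\emph{Repair.} Let $s=|\cE|$, and let $\cJ$ be the class containing $\cE$. A \emph{$(v,s)$-line} is a set of $s$ layers that differ only in the $\Z_s$-component of $z_v$. These lines partition the layers. Fix one line, and let $\bar Y_w$ be the sum of $Y_w^z$ over it.

We claim that the sums $\bar Y_w$ for $w\in\cR\cup(\cE\setminus\{v\})$ determine the $s$ vectors $Y_v^z$ on the line. By linearity, it suffices to assume that these sums vanish and to show that the vectors vanish.

The matrix $\sum_z G^zY^z$, summed over the line, belongs to $\cC$. Only column $v$ of $G^z$ varies on the line. Hence the rows of this matrix in a class $\cJ'\ne\cJ$ are $G^z_{\cJ'}\bar Y_{\cJ'}$, and its rows in $\cJ$ are
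\begin{equation}\label{eq:line}
\sum_{z}\theta_{v,z_v}Y_v^z+\sum_{w\in\cJ\setminus\cE}\theta_{w,z_w}\bar Y_w .
\end{equation}
The terms with $w\in\cE\setminus\{v\}$ are absent because $\bar Y_w=0$.

Form $\tilde G$ from any $G^z$ on the line by replacing its $s$ columns in $\cE$ with the $s$ vectors $\theta_{v,z_v}$. Form $\tilde Y$ from $\bar Y$ by replacing its $s$ rows in $\cE$ with the corresponding vectors $Y_v^z$. By~\eqref{eq:line},
\[
\tilde G\tilde Y=\sum_z G^zY^z\in\cC .
\]
Thus $\tilde Y$ is a word of $\cC_{\tilde G}$ that vanishes on $\cR$. Since $\tilde G$ is a selection, Lemma~\ref{lem:mix} gives $\tilde Y=0$. This proves the claim.

\emph{Reading stored symbols.} Consider the invertible map on vectors indexed by $\Z_s$ that replaces coordinate $0$ by the sum of all coordinates. Let every node apply, to its layer index, the tensor product of these maps over all pairs $(v,s)$. This is an invertible change of basis inside each node, and at an information node it only renames the message. The specification and the costs are unaffected.

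The stored pieces whose index is $0$ in position $(v,s)$ now determine the sums over all $(v,s)$-lines. They make up a $1/s$ fraction of the node.
\end{IEEEproof}

\begin{corollary}\label{cor:mds}
Suppose that the specification requires a codeword or a local group to be an $(n,k)$ MDS code, and that this set of nodes is a union of classes, each with at least $n-k$ nodes. Then it is repair-optimal in the code of Theorem~\ref{thm:general}.
\end{corollary}

\begin{IEEEproof}
Let $v$ be the failed node, let $\cH$ be a set of $d$ helpers, and put $s=d-k+1$. Apart from $v$, exactly $n-k-s$ nodes of the MDS code are not helpers. The class of $v$ therefore contains at least $s-1$ helpers. Let $\cE$ consist of $v$ and $s-1$ of them.

The other $k$ helpers, together with all information nodes outside the MDS code, form a set $\cR\in\mathfrak R$, so Theorem~\ref{thm:general} applies. The outside information nodes need not be read, since setting them to zero changes neither $Y_v$ nor $Y_\cH$.
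\end{IEEEproof}

The corollary applies beyond merges and splits. For example, consider a linear conversion between MDS codes of arbitrary dimensions that replaces all parities. Both codes can be made repair-optimal if every initial codeword shares with every final codeword either no information nodes or at least $\max\{n^I-k^I,n^F-k^F\}$ of them.

\begin{remark}
Only the factors $\Z_s$ for the desired values of $s$ are needed in $\Omega$. For fixed numbers of parities, the number of layers is then exponential in the number of nodes. Exponential sub-packetization is unavoidable for linear MSR codes with a fixed number $n-k\ge2$ of parities, even without conversion~\cite{ag}. We have not optimized the exponent or the field size.
\end{remark}

\subsection{Locally Repairable Convertible Codes}

Theorem~\ref{thm:general} does not give repair-optimal LRCs directly. The global parities of a codeword form a class of only $g$ nodes, whereas they must be $(g+\ell)$-repairable. We obtain the missing $\ell$ equations from the local parity checks. This requires changing the local codes, so we first make the conversion independent of them.

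\begin{theorem}\label{thm:lrc}
For all parameters $(k^I,g^I,k^F,g^F,r,\ell)$, if there is a linear global LRCC with normalized cost $\gamma$, then there is a linear global LRCC with the same parameters and normalized cost at most $\gamma$ whose initial and final codes are repair-optimal.
\end{theorem}

\begin{IEEEproof}
We use $\tau$ for local groups and $c$ for codewords, initial or final. The content of group $\tau$ is an $(r+\ell)\times\alpha$ matrix $Y_\tau$. The $g_c$ global parities of $c$ form a $g_c\times\alpha$ matrix $P_c$.

\emph{Step 1: detaching the conversion from the local codes.} Discard redundant downloaded symbols until the symbols downloaded from each group are linearly independent. Then apply the proof of Lemma~\ref{lem:uniform}, taking as classes the local groups and the sets of global parities of the codewords. The shifted copies are again global LRCCs, because any $r$ nodes of a group can serve as its information nodes. The downloads now have the form $Y_\tau D_\tau$ and, for initial $c$, $P_cD_c$. Stacking preserves the linear independence within each group.

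Write the local code of $\tau$ as the kernel of a linear map $\Lambda_\tau$ from $(r+\ell)\times\alpha$ matrices to $\ell\times\alpha$ matrices. By linear independence, the map $Y_\tau\mapsto Y_\tau D_\tau$ is surjective on the local code. The local code therefore has a complement inside the kernel of this map. Let $\pi_\tau$ be the projection onto the local code along that complement. Then $\pi_\tau(Y_\tau)D_\tau=Y_\tau D_\tau$ for every matrix $Y_\tau$.

The global parities have the form
\begin{equation}\label{eq:globals}
P_c=\sum_{\tau\subseteq c}\phi_{c,\tau}(Y_\tau)
\end{equation}
for linear maps $\phi_{c,\tau}$ on the local codes. Extend these maps to all matrices by composing with $\pi_\tau$. We obtain the following property.
\begin{quote}
$(\ast)$ Let the matrices $Y_\tau$ be arbitrary, and define every $P_c$ by~\eqref{eq:globals}. Then the downloads determine $P_c$ for every final $c$.
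\end{quote}
Indeed, replacing each $Y_\tau$ by $\pi_\tau(Y_\tau)$ gives valid codewords, and changes neither the downloads nor any $P_c$.

\emph{Step 2: a family of LRCCs.} Take invertible matrices $G_\tau$ of order $r+\ell$ and $G_c$ of order $g_c$, and $\ell\times g_c$ matrices $A_c$. Define new codes by the equations
\begin{align}
G_cP_c&=\sum_{\tau\subseteq c}\phi_{c,\tau}(G_\tau Y_\tau)&&\text{for every codeword }c,\label{eq:newglobal}\\
\Lambda_\tau(G_\tau Y_\tau)&=\sum_{c\supseteq\tau}A_cG_c^{-1}\phi_{c,\tau}(G_\tau Y_\tau)&&\text{for every group }\tau.\label{eq:newlocal}
\end{align}
The sum in~\eqref{eq:newlocal} has two terms, one for the initial and one for the final codeword containing $\tau$. This equation involves only the nodes of $\tau$. We impose two conditions.
\begin{enumerate}[(a)]
\item For each $\tau$, equation~\eqref{eq:newlocal} has no nonzero solution supported on $\ell$ nodes.
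\item For each $c$, the equations of $c$ and of its groups have no nonzero solution supported on $g_c+\ell$ nodes.
\end{enumerate}
Both are full column rank conditions on matrices whose entries are rational functions of the parameters. Both hold when all $G_\tau$ and $G_c$ are identity matrices and all $A_c$ are zero. Clearing denominators, we obtain a nonzero polynomial $\Phi$ whose nonvanishing implies (a), (b) and the invertibility of all $G_\tau$ and $G_c$.

Suppose that $\Phi\ne0$. By (a), the $\ell\alpha$ equations~\eqref{eq:newlocal} define an $(r+\ell,r)$ MDS code. By (b), every codeword belongs to an optimal-distance LRC. As in~\eqref{eq:commute}, the coordinator can compute the downloads of the matrices $G_\tau Y_\tau$ and, for initial $c$, of $G_cP_c$. By~\eqref{eq:newglobal} and $(\ast)$, it obtains $G_cP_c$, and hence $P_c$, for every final $c$. We therefore have a global LRCC with the same downloads.

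\emph{Step 3: layers.} Let $\Theta_c$ be the $(g_c+\ell)\times g_c$ matrix obtained by placing $G_c$ above $A_c$. Assign to each node of $\tau$ its column of $G_\tau$, and to each global parity of $c$ its column of $\Theta_c$. Define pools, selections, layers and lines as in the proof of Theorem~\ref{thm:general}. Choose the pools so that $\Phi\ne0$ on every selection, and so that any $g_c+\ell$ vectors in the pool of the global parities of $c$ are linearly independent.

Stack all layers. We show that each repair in Definition~\ref{def:repair} is possible from the helpers' sums over lines. The change of basis in the proof of Theorem~\ref{thm:general} then makes these sums readable from stored symbols. As before, we assume that the helpers' sums on a line vanish, and show that the failed node vanishes on that line.

\emph{Step 4: repair of a node $v$ in a group $\tau$.} On a $(v,s)$-line, only column $v$ of $G_\tau$ varies. Moreover, $G_\tau$ enters~\eqref{eq:newglobal} and~\eqref{eq:newlocal} only through the product $G_\tau Y_\tau$. Let $\cE$ consist of $v$ and $s-1$ helpers in $\tau$. Summing over the line as in~\eqref{eq:line} gives a solution of the equations for another selection. Its rows in $\cE$ are the $s$ vectors $Y_v^z$, and it vanishes on all helpers outside $\cE$.

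For $d$ helpers inside $\tau$, take $s=d-r+1$. The solution vanishes on $r$ nodes of $\tau$, so it vanishes on $\tau$ by (a). If $g_c\le r$ and all other nodes of a codeword $c\supseteq\tau$ help, take $s=g_c+\ell$, which is at most $r+\ell$. Within $c$, the solution is supported on $\cE$, so it vanishes by (b).

\emph{Step 5: repair of a global parity $v$ of $c$.} For $\tau\subseteq c$, let $c(\tau)$ be the other codeword containing $\tau$. Sum~\eqref{eq:newlocal} over all $\tau\subseteq c$, and substitute~\eqref{eq:newglobal}. This gives
\[
A_cP_c=\sum_{\tau\subseteq c}\Big(\Lambda_\tau(G_\tau Y_\tau)-A_{c(\tau)}G_{c(\tau)}^{-1}\phi_{c(\tau),\tau}(G_\tau Y_\tau)\Big).
\]
Together with~\eqref{eq:newglobal}, this expresses $\Theta_cP_c$ as a linear function of the groups of $c$, and this function does not depend on $\Theta_c$. On a $(v,g_c+\ell)$-line, only column $v$ of $\Theta_c$ varies. If the sums of all other nodes of $c$ vanish, summing over the line leaves
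\[
\sum_z\theta_{v,z_v}Y_v^z=0 .
\]
The $g_c+\ell$ columns $\theta_{v,z_v}$ are linearly independent, so every $Y_v^z$ is zero.
\end{IEEEproof}

We combine the theorem with the known optima.

\begin{corollary}\label{cor:lrc}
In the global merge regime with $g^F\le r$, the minimum normalized cost of a stable LRCC with repair-optimal initial and final codes, linear or not, is
\[
\frac{\bw}{\alpha}=
\begin{cases}
\lambda g^F, & g^F\le g^I,\\[2pt]
\lambda g^I+\lambda\dfrac{k^I}{r}\,(g^F-g^I)\,\dfrac{r+\ell}{g^F+\ell}, & g^I<g^F .
\end{cases}
\]
In the global split regime with $g^I,g^F\le r$, the minimum normalized cost over all stable optimal-distance LRCCs is also attained with repair-optimal initial and final codes.
\end{corollary}

\begin{IEEEproof}
By~\cite[Theorem~1]{chopra}, the displayed value is a lower bound for all stable optimal-distance LRCCs. The linear codes of~\cite{mr-lrcc} attain it. For splits in the stated range,~\cite{shifang} proves a lower bound without assuming linearity and attains it with linear piggybacking constructions. Apply Theorem~\ref{thm:lrc} and Remark~\ref{rem:stack} to these codes.
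\end{IEEEproof}

\subsection{MSR Codes in the Split Regime}

We now turn to MDS codes, and write $m^I=n^I-k^I$ and $m^F=n^F-k^F$.

\begin{theorem}\label{thm:split}
Let $k^I=\lambda k^F$ and $m^I,m^F\ge1$, and exclude the range $m^F<k^F<m^I<k^I$. Then the minimum normalized cost of a split between systematic MDS codes is attained by a linear convertible code whose initial and final codes are repair-optimal. This cost is
\[
\frac{\bw}{\alpha}=
\begin{cases}
k^I, & m^F\ge k^F,\\[2pt]
k^I-m^I\left(\dfrac{k^F}{m^F}-1\right), & m^I\le m^F<k^F,\\[10pt]
\lambda m^F\,\dfrac{(\lambda-1)k^F+m^I}{(\lambda-1)m^F+m^I}, & m^F<m^I\le k^F,\\[10pt]
\lambda m^F, & m^F<k^F,\ m^I\ge k^I .
\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
These values are lower bounds for all systematic MDS convertible codes~\cite{singhvi}. In the first case, read all information nodes and re-encode, using the codes of~\cite{yebarg} stacked to a common sub-packetization.

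In the second and third cases, the linear codes of~\cite{mr-split} attain the stated value. Take as classes the information nodes of each final codeword, the parities of each final codeword, and the initial parities. This partition is admissible. Since $k^F\ge\max\{m^I,m^F\}$, Corollary~\ref{cor:mds} applies to every codeword.

In the fourth case, the classes of information nodes are too small, so we give a direct construction. Take two linear systematic repair-optimal codes from~\cite{yebarg}.
\begin{itemize}
\item The first is an $(n^I,k^I)$ code with sub-packetization $a$. Index its information positions by $(t,i)\in[\lambda]\times\Z_{k^F}$, and write its $p$-th parity as $\sum_{t,i}A_{p,t,i}\,x_{t,i}$, with column vectors $x_{t,i}$.
\item The second is an $(n^F,k^F)$ code with sub-packetization $b$. Index its information positions by $u\in\Z_{k^F}$, and write its $w$-th parity as $\sum_u x_uB_{u,w}$, with row vectors $x_u$.
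\end{itemize}
Let $\alpha=k^Fab$. Information node $j\in\Z_{k^F}$ of the $t$-th final codeword stores $a\times b$ matrices $X_{t,j,u}$, $u\in\Z_{k^F}$. Define
\[
P_{p,u}=\sum_{t,i}A_{p,t,i}\,X_{t,i+u,u},\qquad Q_{t,i,w}=\sum_u X_{t,i+u,u}\,B_{u,w}.
\]
Initial parity $p$ stores $P_{p,u}$ for all $u$. Parity $w$ of the $t$-th final codeword stores $Q_{t,i,w}$ for all $i$.

For each $u$, the initial encoding consists of $b$ codewords of the first code with permuted information nodes. For each $t$ and $i$, the final encoding consists of $a$ codewords of the second code with permuted information nodes. Hence both codes are repair-optimal.

The coordinator contacts $k^I$ of the initial parities. Parity $p$ sends, for each $w\in[m^F]$, the matrix
\[
\sum_uP_{p,u}B_{u,w}=\sum_{t,i}A_{p,t,i}\,Q_{t,i,w}.
\]
For fixed $w$, these are $k^I$ parities of the first code on the message $(Q_{t,i,w})_{t,i}$. They determine that message by the MDS property. The download is $k^Im^Fab=\lambda m^F\alpha$ symbols.
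\end{IEEEproof}

\section{Bandwidth Cost of Merging MSR Codes into an LRC}\label{sec:separation}

In this section, we show that the size condition in Corollary~\ref{cor:mds} is necessary in general. We consider conversions from narrow MDS codes to a wide LRC, a type of transition that is used as data ages~\cite{morph}.

\begin{definition}[Aligned Merge]
Let $\lambda\ge2$. An \emph{aligned merge} converts $\lambda$ codewords of $(3r+m,3r)$ MDS codes into one codeword of an optimal-distance $(3\lambda r,g,r,\ell)$-LRC. The information nodes of each initial codeword become the information nodes of three local groups. All initial parities are retired, and all final parities are new.
\end{definition}

Suppose that $m\le r$. Take as classes the information nodes of each group, the local parities of each group, the global parities, and the parities of each initial codeword. By Corollary~\ref{cor:mds}, the initial codes of any linear aligned merge can be made repair-optimal at no cost. From now on, we assume instead that
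\begin{equation}\label{eq:params}
1\le\ell<r,\qquad m=r+\ell,\qquad r-\ell\le g\le r .
\end{equation}
For integers $0\le u\le r-\ell$, define
\[
\eta_u=\frac{2m+\frac1m\left(ur+\binom u2\right)}{2r+4\ell+u},\qquad
\Gamma_u=3r-2(r-\ell)\,\eta_u .
\]
In particular,
\begin{equation}\label{eq:gamma0}
\eta_0=\frac{r+\ell}{r+2\ell},\qquad \Gamma_0=r+\ell+\frac{3r\ell}{r+2\ell}.
\end{equation}

We first prove the lower bounds. The idea is that a cheap conversion leaves the three groups of an initial codeword nearly pairwise independent, given the downloads and the parities. The repair messages that one group sends to another have little entropy once the receiving group and the parities are known. By near independence, they then have little entropy even when the receiving group is unknown. This leaves too little entropy for the repairs to succeed.

\begin{lemma}\label{lem:converse}
Assume~\eqref{eq:params}. Every aligned merge downloads at least $\Gamma_0\alpha$ symbols from each initial codeword. If that codeword belongs to an MSR code, the download is at least $\Gamma_u\alpha$ for every $0\le u\le r-\ell$.
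\end{lemma}

\begin{IEEEproof}
Consider one initial codeword, and fix the messages of the others. We measure entropy in units of $\alpha$ symbols, and use the following notation.
\begin{itemize}
\item $X=(X_1,\dots,X_{3r})$ are the information nodes, and $P$ is the content of the $m$ parities.
\item The \emph{blocks} $B_1,B_2,B_3$ are the parts of $X$ that belong to the three local groups.
\item $V_j$ is the download from $X_j$, and $V=(V_j)_j$. The download from the parities is $U$.
\item $h_j=\condH{X_j}{V_j}$, and $\eta$ is the average of $h_1,\dots,h_{3r}$.
\end{itemize}
All final parities are functions of $(V,U)$.

\emph{The cost in terms of $\eta$.} A block is determined by any $r-\ell$ of its nodes together with its $\ell$ local parities. Averaging over the choice of these nodes, and summing over the blocks, gives
\begin{equation}\label{eq:blocks}
\sum_{t=1}^3\condH{B_t}{V,U}\le3(r-\ell)\eta .
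\end{equation}
Since $g+\ell\ge r$, the final code corrects the erasure of a block. Thus $(V,U)$ and any two blocks determine the third. Using the two smallest terms of~\eqref{eq:blocks}, we get $\condH{X}{V,U}\le2(r-\ell)\eta$. The download is therefore at least
\[
\Hent{V,U}=3r-\condH{X}{V,U}\ge3r-2(r-\ell)\eta .
\]
It remains to prove that $\eta\le\eta_u$. The MSR property is used only if $u\ge1$.

\emph{Revealing the parities.} Let $\Pi=(V,P)$, which determines $(V,U)$. Put $d_t=\condH{B_t}{\Pi}$ and $e=\condH{X}{\Pi}$. Then
\begin{equation}\label{eq:de}
d_1+d_2+d_3\le3(r-\ell)\eta,\qquad e\ge\condH{X}{V}-\Hent{P}\ge3r\eta-m .
\end{equation}
Any two blocks have joint entropy $e$ given $\Pi$.

By averaging, some block contains a set $\cF$ of $r-\ell-u$ nodes with $\sum_{j\in\cF}h_j\le(r-\ell-u)\eta$. We may assume that this block is $B_1$. Let $j_1,\dots,j_u$ be distinct nodes among its other $\ell+u$ nodes.

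\emph{The repair messages of $B_2$.} Let $Z$ be the collection of all messages that the nodes of $B_2$ send in the repairs of $j_1,\dots,j_u$. In the repair of $j_i$, the pair $(B_1,P)$ determines $X_{j_i}$ and $r-1+m$ of the messages. The dimension of the code is $3r$, and
\[
(3r-1)-(r-1+m)=r-\ell .
\]
By Lemma~\ref{lem:repair}(ii), any $r-\ell$ further messages then determine all the others. Each message has entropy at most $1/m$. Hence $\condH{Z}{B_1,\Pi}\le u(r-\ell)/m$. Since $Z$ is a function of $B_2$,
\begin{equation}\label{eq:Z}
\condH{Z}{\Pi}\le\condH{Z}{B_1,\Pi}+\condI{B_1}{B_2}{\Pi}\le\frac{u(r-\ell)}{m}+d_1+d_2-e .
\end{equation}

\emph{Recovering $B_1$.} Suppose that $\Pi$, $B_3$, $X_\cF$ and $Z$ are given, and repair $j_1,\dots,j_u$ in this order. In the repair of $j_i$, the only missing messages are those of the $\ell+u-i$ other nodes of $B_1$ that are still unknown. In total, $u\ell+\binom u2$ further messages suffice. After these repairs, $r-\ell$ nodes of $B_1$ are known, and together with $\Pi$ they determine $B_1$. Therefore
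\begin{align*}
e-d_3&=\condH{B_1}{B_3,\Pi}\\
&\le\condH{X_\cF}{\Pi}+\condH{Z}{\Pi}+\frac{u\ell+\binom u2}{m}\\
&\le(r-\ell-u)\eta+d_1+d_2-e+\frac{ur+\binom u2}{m}. \tag{Equation~\eqref{eq:Z}}
\end{align*}
Combining this with~\eqref{eq:de} gives
\[
6r\eta-2m\le2e\le(4r-4\ell-u)\eta+\frac{ur+\binom u2}{m},
\]
which rearranges to $\eta\le\eta_u$.
\end{IEEEproof}

Next, we show that $\Gamma_0$ is attained when there is no requirement on repair.

\begin{lemma}\label{lem:achieve}
Assume~\eqref{eq:params}. There is a linear aligned merge, with the same code for all initial codewords, whose normalized cost is $\lambda\Gamma_0$.
\end{lemma}

\begin{IEEEproof}
We use the following fact. If a linear map is injective on a space of dimension at most $a$, then $a$ generic linear combinations of its outputs are also injective on that space.

Work over a large extension field, and let $\alpha=r+2\ell=m+\ell$. Let $H$ be an $\alpha\times3r$ matrix with $\ell$ \emph{local rows} supported on each of the three blocks and $r-\ell$ unrestricted rows. Choose its permitted entries generically. The local rows of each block then define the parities of an $(r+\ell,r)$ MDS code.

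Any $m$ columns of $H$ are linearly independent. To see this, suppose that $f_t$ of them lie in block $t$, and match $\min\{f_t,\ell\}$ of these to distinct local rows of that block. If one block has unmatched columns, there are at most $r-\ell$ of them. If several blocks do, there are at most $m-2\ell=r-\ell$ in total. The unmatched columns can thus be matched to the unrestricted rows, so some maximal minor of the chosen columns is a nonzero polynomial.

Write the message of an initial codeword as a $3r\times\alpha$ matrix $X=(X'\mid X'')$, where $X'$ has $m$ columns and $X''$ has $\ell$ columns. The map
\[
\Delta(X)=(HX',X'')
\]
is injective on the messages supported on any given set of at most $m$ nodes.

\emph{The initial code.} Let the $m$ parities store $m\alpha$ generic linear combinations of the entries of $\Delta(X)$. If $m$ nodes are erased and $f$ of them are information nodes, then $f$ parities survive. By the fact above, they determine the erased information nodes. The code is therefore MDS.

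\emph{The conversion.} The matrix $HX'$ has exactly $m\alpha$ entries, so its coefficients in the parities form a generic square matrix. Hence the coordinator learns $\Delta(X)$ by reading $X''$ and all parities. It reads $3r\ell+m\alpha=\Gamma_0\alpha$ symbols from each initial codeword.

\emph{The final code.} The local parities are obtained by applying the local rows of $H$ to $X$, and they are computable from $\Delta(X)$. Let the global parities store $g\alpha$ generic linear combinations of the entries of all $\lambda$ values of $\Delta$.

Suppose that $g+\ell$ final nodes are erased, of which $i$ are global parities and $f_\tau$ lie in group $\tau$. Consider the messages for which all surviving nodes of all groups are zero. They form a space of dimension
\[
\sum_\tau\max\{f_\tau-\ell,0\}\,\alpha\le(g-i)\alpha .
\]
These messages are supported on at most $g+\ell\le m$ information nodes, so they are determined by their values of $\Delta$. By the same fact, they are determined by the $g-i$ surviving global parities. The final code is thus optimal-distance.
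\end{IEEEproof}

Finally, we combine the two lemmas.

\begin{theorem}\label{thm:separation}
Let $1\le\ell<r$, $m=r+\ell$ and $r-\ell\le g\le r$. The minimum normalized cost of an aligned merge is
\[
\lambda\Gamma_0=\lambda\left(r+\ell+\frac{3r\ell}{r+2\ell}\right).
\]
If the initial codes are MSR codes, linear or not, then for every field and every sub-packetization,
\[
\frac{\bw}{\alpha}\;\ge\;\lambda\max_{1\le u\le r-\ell}\Gamma_u\;>\;\lambda\Gamma_0 .
\]
\end{theorem}

\begin{IEEEproof}
By Lemmas~\ref{lem:converse} and~\ref{lem:achieve}, only the strict inequality remains. The number $\eta_1$ is a weighted average of $\eta_0$ and $r/m$, with weights $2r+4\ell$ and $1$. Since $r(r+2\ell)<(r+\ell)^2$, equation~\eqref{eq:gamma0} gives $r/m<\eta_0$. Hence $\eta_1<\eta_0$, and $\Gamma_1>\Gamma_0$.
\end{IEEEproof}

The smallest instance merges $(9,6)$ codes into an LRC with $r=2$, $\ell=1$ and $g\in\{1,2\}$. The optimal normalized cost per initial codeword is $9/2$ for MDS codes, and it is at least $122/27$ for MSR codes. The gap is small, but it can grow linearly with the dimension. If $8\mid r$ and $\ell=r/2$, then $\eta_0=3/4$ and $\eta_{r/8}\le593/792$, so $\Gamma_{r/8}-\Gamma_0\ge r/792$.

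For $\ell=1$ and any $r\ge2$, the initial codes have $r+1$ parities and the classes of information nodes have size $r$. Hence $n-k$ cannot be replaced by $n-k-1$ in Corollary~\ref{cor:mds}, whatever transformation is used.

\section{Conclusion}\label{sec:conclusion}

We studied whether optimal repair raises the bandwidth cost of code conversion. For linear global LRCCs it does not, for any parameters, if the sub-packetization may grow. In particular, the optimal costs found in~\cite{chopra,shifang} are attained by repair-optimal LRCs. The same holds for MDS codewords in any linear conversion whose classes of interchangeable nodes are at least as large as the number of parities, and for MDS splits outside one range. When the classes are one node smaller, optimal repair and optimal conversion can be incompatible, even for nonlinear codes.

\paragraph*{Open Problems and Future Work}
We do not know whether MSR codes attain the optimal linear split bandwidth of~\cite{wanghu} throughout the range $m^F<k^F<m^I<k^I$. We also do not know the exact cost for MSR codes in Theorem~\ref{thm:separation}, or whether some conversion makes the gap large. Finally, it would be useful to find explicit repair-optimal LRCCs over small fields, and to determine how much sub-packetization the two requirements need together.

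\end{document}
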